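\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\ring}{\mathcal{O}}
\newcommand{\pell}{\mathcal{P}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\rp}{\mathrm{rat}}
\newcommand{\nm}{\mathrm{Nm}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Norm}{\mathsf{Norm}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mA}{\mathbf{A}}

\begin{document}

\title{How many counters does it take to make flat affine counter
  systems undecidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider flat counter systems, i.e.\ systems without nested loops,
with convex guards and integer affine updates. Iosif and Sangnier
placed their reachability problem in $\Sigma^P_2$, for any number of
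counters, provided that the update matrices generate a finite monoid.
We prove that without this hypothesis the problem is undecidable with
two counters, even if the only update other than adding constants is
$y:=y+x$. In fact, such systems compute every recursively enumerable
relation on the natural numbers. Hence, for a finitely generated monoid
of $2\times2$ integer matrices with no eigenvalue of modulus greater
than one, reachability in the corresponding flat systems is decidable
exactly when the monoid is finite. The number of counters is optimal:
for flat systems with one counter and arbitrary integer affine updates,
we show that reachability is \textsc{NP}-complete.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

A counter system is a finite control graph whose edges test and update
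integer variables. Since two counters suffice to simulate a Turing
machine \cite{Minsky}, verification algorithms need restrictions. A
widely used one is \emph{flatness}, which forbids nested loops. The
number of loops that an execution goes through is then bounded by the
size of the system, and it remains to understand each loop separately.

For affine updates, this works under the \emph{finite monoid property},
which asks that the update matrices generate a finite monoid. The
reachability relation is then effectively definable in Presburger
arithmetic \cite{Boigelot,FL}. Iosif and Sangnier \cite{IS} showed that
exponentially many iterations of each loop suffice. They deduced that
reachability and Past LTL model checking are in $\Sigma_2^P$, and that
First Order model checking is \textsc{PSPACE}-complete. For updates that
only add constants, reachability is \textsc{NP}-complete \cite{DDS}.

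Some hypothesis on the matrices is necessary. A loop that adds $x$ to
$y$ while decrementing $z$ computes a product, so flat systems with
enough counters can evaluate any polynomial. Hilbert's tenth problem thus
yields undecidability for successive iterations of affine functions
\cite{Cortier}, for products of matrix powers \cite{BHHKP}, and for flat
parametric counter automata \cite{BIL}. These reductions use many
counters. With two counters and affine updates, reachability is
undecidable even without guards \cite{Reichert}, and undecidability is
also known for a monoid generated by a single matrix \cite{BHMR}, but
neither result concerns flat systems. With one counter, no guards and
arbitrary control, the problem is \textsc{PSPACE}-complete
\cite{FGH,JK}.

One could therefore hope that the bounds of \cite{IS}, or at least
decidability, extend to some infinite monoids when there are very few
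counters. The first case to try has two counters and the \emph{shear}
$y:=y+x$. Its monoid is isomorphic to $(\nat,+)$, and its loops move
along lines and parabolas. The updates belong to the discrete Heisenberg
group, whose knapsack problem is decidable \cite{KLZ}. Moreover, the
usual reduction of the number of counters does not apply, because it
spends a loop on each simulated instruction and so destroys flatness. To
our knowledge, decidability was not settled for flat systems with two
counters, with this matrix or with arbitrary ones.

In this work, we show that this first case is already as hard as
possible. A single path with unguarded, non-nested loops, two counters
and the shear can compute any recursively enumerable (r.e.) relation on
$\nat$, with input and output given as plain counter values
(Theorem~\ref{thm:main}). By comparison, a two-counter Minsky machine
cannot compute $n\mapsto2^n$ in this sense, even with nested loops
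\cite{Schroeppel}. It follows that, in dimension two, the finite monoid
property is exactly the decidability frontier among finitely generated
monoids with no eigenvalue of modulus greater than one
(Theorem~\ref{thm:frontier}). We also obtain undecidability for flat
affine vector addition systems with states in dimension two. Finally,
with one counter the finite monoid property can be dropped, and
reachability is \textsc{NP}-complete (Theorem~\ref{thm:one}).

The obstacle in the main proof is that a loop along a parabola occupies
both counters and carries only one number from its beginning to its end.
No counter is left for storing the unknowns of an equation. We store
approximations of them in the fractional parts of
$t\sqrt3,t\sqrt5,\ldots$, for one large integer $t$. We show that
quadratic inequalities between these real numbers can be tested without
losing $t$, and we turn them into exact equations in $\zed[\sqrt2]$ by a
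norm argument. Coding several real numbers by a point on a dense orbit is
an idea of Richardson \cite{Richardson}. Fractional parts have been used
to recognize Pell-type sequences \cite{BK}, and to prove undecidability
results for generalised polynomials \cite{AK,Konieczny}. In those
settings, intermediate values can be kept and combined freely. We also
rely on Denef's solution of Hilbert's tenth problem for quadratic rings
\cite{Denef}. All proofs are given in Appendix~\ref{app:proofs}.

%=====================================================================
\section{Flat Counter Systems and their Relations}
%=====================================================================

We write $R\,;R'$ for the composition of two relations, with $R$ applied
first, and $R^{-1}$ for the converse of $R$. Integers are encoded in
binary.

\subsection{Counter systems}

\begin{definition}
An \emph{affine counter system} of dimension $n$ consists of finitely
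many control states and finitely many rules $\langle q,g,f,q'\rangle$.
Here $q,q'$ are states, the \emph{guard} $g$ is a conjunction of linear
inequalities with integer coefficients, and the \emph{update} is
$f(\vec v)=\mA\vec v+\vec b$, with $\mA\in\zed^{n\times n}$ and
$\vec b\in\zed^n$. The rule leads from $(q,\vec v)$ to $(q',f(\vec v))$
whenever $\vec v\in\zed^n$ satisfies $g$.
\end{definition}

This is the model of \cite{IS}. A system is \emph{flat} if each state
lies on at most one simple cycle. Its \emph{monoid} is the multiplicative
monoid generated by its matrices. In dimension two we call the counters
$x$ and $y$, and we let
\[
\mI=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
\mU=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\]

\begin{definition}
A \emph{shear path} is a system of dimension two, with matrices in
$\{\mI,\mU\}$, that consists of a simple path from a state $q_{in}$ to a
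state $q_{out}$ and of pairwise disjoint simple cycles. Each cycle meets
the path in exactly one inner state, and its rules have no guards. The
shear path \emph{realizes} $R\subseteq\zed\times\zed$ if, for all
$N\in\zed$, the valuations with which $q_{out}$ is reachable from
$(q_{in},(0,N))$ are exactly the pairs $(0,N')$ such that $(N,N')\in R$.
\end{definition}

Shear paths are flat, and concatenating two of them composes the
relations that they realize.

\begin{example}\label{ex:square}
Starting from $(0,N)$, iterate $(x,y):=(x+1,y-1)$ and test
$x\geq1\wedge y=0$. Then iterate $(x,y):=(x-1,y+2x-1)$, which is a cycle
made of two shears and a translation, and test $x=0$. The second loop
preserves $x^2+y$, so this shear path realizes
$\Sq=\{(N,N^2)\mid N\geq1\}$. \hfill$\blacksquare$
\end{example}

\subsection{Decision Problems}

The \emph{reachability problem} asks, given a system, an initial
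configuration and a control state, whether some execution leads from the
configuration to the state. It reduces to model checking for both logics
studied in \cite{IS}, so our undecidability results apply to these
problems too. Table~\ref{tab:results} places our results among the known
ones.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
~Monoid & ~One counter~ & ~Two counters~ & ~Any number~\\
\hline\hline
~Trivial & \textsc{NP}-c. & \textsc{NP}-c. & \textsc{NP}-c.\ \cite{DDS}\\
\hline
~Finite & ~\textsc{NP}-c.\ (Thm.~\ref{thm:one})~ & in $\Sigma_2^P$ \cite{IS}
        & in $\Sigma_2^P$ \cite{IS}\\
\hline
~$\{\mU^k\mid k\in\nat\}$~ & -- & ~Undec.\ (Cor.~\ref{cor:undec})~ & --\\
\hline
~Arbitrary & \textsc{NP}-c.\ (Thm.~\ref{thm:one}) & Undec.\ (Cor.~\ref{cor:undec})
        & ~Undec.\ \cite{Cortier}~\\
\hline
\end{tabular}
\medskip
\caption{Reachability for flat affine counter systems}
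\label{tab:results}
\end{table}

%=====================================================================
\section{Computing with One Shear}\label{sec:steps}
%=====================================================================

In this section we replace shear paths by a more convenient language,
whose programs act on a single integer. For an integer $C\geq1$, consider
the cone
\[
K_C=\{(t,s)\in\zed^2\mid t\geq1,\ |s|\leq Ct\}.
\]
Let $p,q\in\zed[t]$ have degree at most two, let $G$ be a subset of some
$K_C$ defined by a guard, and let ${\bowtie}\in\{=,\leq,\geq\}$. The
corresponding \emph{step} is the relation
\[
[p,G,q]_{\bowtie}=\{(p(t)+s,\ q(t)+s')\mid (t,s)\in G,\ (t,s')\in G,\
s\bowtie s'\}.
\]
We omit the subscript when it is $=$. A \emph{program} is a finite
composition of steps. The converse of a step is a step, so programs are
closed under converse. For instance, with $G_0=\{(t,0)\mid t\geq1\}$, we
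have $\Sq=[t,G_0,t^2]$, and $\Succ=[t-1,G_0,t]$ is the successor function
of $\nat$.

A step can be executed by following one parabola away from the axis
$x=0$, and another one back to it.

\begin{lemma}\label{lem:steps}
Every program is realized by a shear path.
\end{lemma}

Programs can also handle pairs that lie in a cone. For an integer
$\kappa$, call $\kappa t^2+s$ the \emph{$\kappa$-code} of $(t,s)$. If
$\kappa>C$, then $\kappa t^2+Ct<\kappa(t+1)^2-C(t+1)$ for all $t\geq1$.
Using also the symmetry $s\mapsto-s$ of the cone, we get:
\begin{equation}\label{eq:inj}
\text{the $\kappa$-code is injective on $K_C$ whenever $|\kappa|>C$.}
\end{equation}
A relation $R\subseteq K_C\times K_{C'}$ is \emph{programmable} if it
becomes a program when inputs are replaced by their $\kappa$-codes and
outputs by their $\kappa'$-codes, for some $\kappa>C$ and $\kappa'>C'$.
The step $[\kappa_1t^2,K_C,\kappa_2t^2]$ converts one code into another.
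Hence the definition depends neither on the choice of $\kappa,\kappa'$
nor on the enclosing cones, and programmable relations are closed under
composition and converse.

For example, the map $(t,s)\mapsto(t,-s)$ on $K_1$ is programmable. On
$2$-codes, it is $[2t^2,K_1,2t^2]\,;[t,G_0,-t]\,;[-2t^2,K_1,2t^2]$.

%=====================================================================
\section{Storing Real Numbers in a Counter}\label{sec:reals}
%=====================================================================

We now use the first component of a pair $(t,s)$ as a read-only memory
for real numbers, and the second one as an accumulator.

Let $\ring=\zed[\sqrt2]\subseteq\mathbb{R}$. For $\xi=m+n\sqrt2\in\ring$,
we write $\rp(\xi)=m$ for its rational part, $\bar\xi=m-n\sqrt2$ for its
conjugate, and $\nm(\xi)=\xi\bar\xi\in\zed$ for its norm. For $s\in\zed$,
let
\[
\rho(s)=\text{the unique element of }s+\sqrt2\,\zed\text{ of absolute
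value less than }1/\sqrt2 .
\]
Thus $\xi=\rho(\rp(\xi))$ whenever $|\xi|<1/\sqrt2$, so a small element
of $\ring$ is determined by one integer. From this integer, a program can
check that the element is positive, and compute its norm.

\begin{lemma}\label{lem:norm}
There is a set $D$ of integers, with
\[
\{M\geq1\mid 0<\rho(M)\leq\tfrac14\}\subseteq D\subseteq
\{M\geq1\mid 0<\rho(M)<\tfrac12\},
\]
such that $\Pos=\{(M,M)\mid M\in D\}$ and
$\Norm=\{(M,\nm(\rho(M)))\mid M\in D\}$ are programs.
\end{lemma}

For integers $e,t\geq1$, let $[t]_e$ be the integer nearest to
$t\sqrt e$, and put
\[
\varepsilon_e(t)=t\sqrt e-[t]_e,\qquad z_e(t)=et^2-[t]_e^2 .
\]
We have $t\leq[t]_e\leq2t\sqrt e$ and $|z_e(t)|\leq2t\sqrt e$. If a pair
is encoded along one parabola and decoded along another one, then $[t]_e$
appears in place of $t$, and a multiple of $z_e(t)$ appears in the
remainder. This lets us add both quantities to the accumulator.

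\begin{lemma}\label{lem:add}
Let $e,C\geq1$ and $\lambda,\mu$ be integers, and let $0<\tau<\frac12$ be
rational. There is a set $D$, with
\[
\{(t,s)\in K_C\mid|\varepsilon_e(t)|\leq\tau/4\}\subseteq D\subseteq
\{(t,s)\in K_C\mid|\varepsilon_e(t)|\leq\tau\},
\]
such that the map $(t,s)\mapsto(t,\ s+\lambda z_e(t)+\mu[t]_e)$ with
domain $D$ is programmable. Its range lies in $K_{C'}$, where
$C'=C+\lceil2\sqrt e\,(|\lambda|+|\mu|)\rceil$.
\end{lemma}

Each odd prime $d$ provides one memory cell, whose content is
\begin{equation}\label{eq:cell}
\theta=[t]_{2d}-\sqrt2\,[t]_d=\sqrt2\,\varepsilon_d(t)-\varepsilon_{2d}(t)
\ \in\ring .
\end{equation}
The main observation is that the rational parts of both $\theta$ and
$\theta^2$ are made of quantities that we can handle:
\begin{equation}\label{eq:rat}
\rp(\theta)=[t]_{2d},\qquad
\rp(\theta^2)=[t]_{2d}^2+2[t]_d^2=4d\,t^2-z_{2d}(t)-2z_d(t).
\end{equation}
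Consider an integer combination of cells and of their squares. If the
coefficient of $t^2$ in its rational part is large enough, then this
rational part is itself the code of a pair with first component $t$. So
we can compute it, apply $\Pos$, and undo the computation. We obtain a
large coefficient by including the square of one special cell $\theta_0$,
attached to a large prime. The same square serves as the tolerance of the
test.

Call a polynomial in $X_0,\ldots,X_k$ \emph{diagonal} if it has the form
$\sum_{j=1}^kc_jX_j^2+\sum_{j=0}^kc'_jX_j$, with integer coefficients.
Note that $X_0^2$ does not occur.

\begin{lemma}\label{lem:test}
Let $\mathcal F$ be a finite set of diagonal polynomials. There are a
number $0<\eta<\frac12$, a set $\good$ of positive integers, real vectors
$\vec\theta(t)=(\theta_0(t),\ldots,\theta_k(t))$ for $t\geq1$, and, for
each $F\in\mathcal F$, a programmable relation $\Test(F)$, which is the
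identity on a subset of $K_1$, such that the following hold.
\begin{enumerate}
\item If $(t,s)$ is in the domain of $\Test(F)$, then
$|\theta_j(t)|\leq1$ for all $j$, and
\begin{equation}\label{eq:test}
|F(\vec\theta(t))-\rho(s)|<\theta_0(t)^2 .
\end{equation}
\item If $t\in\good$ and $(t,s)\in K_1$ satisfies \eqref{eq:test}, then
$(t,s)$ is in the domain of $\Test(F)$.
\item Every point of $[-\eta,\eta]^{k+1}$ is the limit of $\vec\theta(t)$
along some sequence $t\to\infty$ in $\good$.
\end{enumerate}
\end{lemma}

%=====================================================================
\section{Turning Approximations into Equations}\label{sec:exact}
%=====================================================================

A nonzero $\xi\in\ring$ satisfies $|\xi|\geq1/|\bar\xi|$. An approximate
equation in $\ring$ is therefore exact if its error is small compared
with the inverse of a bound on the conjugates. We obtain the bound and
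the tolerance from the same number, an element of
\[
\pell=\{a\geq1\mid a^2=2b^2+1\text{ for some integer }b\geq1\}.
\]
For $a\in\pell$, the number $\rho(a)=a-b\sqrt2=1/(a+b\sqrt2)$ is a
positive unit of $\ring$, close to $1/(2a)$. Our program starts with $a$
in the accumulator, and checks that $\theta_0$ is much smaller than
$\rho(a)$. It then lets the accumulator decrease, and compares some of
its values with memory cells. All these values are at most $a$, which
bounds the conjugates.

\begin{lemma}\label{lem:system}
Let $\mathcal E$ be a finite system of polynomial equations in
$X,Z_1,\ldots,Z_h,Y$, of degree at most two, with integer coefficients
and no constant terms. There are $\eta'>0$ and a program
$R_{\mathcal E}\subseteq\pell\times\nat$ such that the following hold for
all $a\in\pell$ and $s\in\nat$.
\begin{enumerate}
\item If $(a,s)\in R_{\mathcal E}$, then $\mathcal E$ has a solution in
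$\ring$ with $X=\rho(a)$ and $Y=\rho(s)$.
\item If $\mathcal E$ has such a solution with
\[
|X|+\sum_i|Z_i|+|Y|\leq\eta'\qquad\text{and}\qquad
s+\sum_i|\rp(Z_i)|\leq a,
\]
then $(a,s)\in R_{\mathcal E}$.
\end{enumerate}
\end{lemma}

The ring $\zed$ is Diophantine over $\ring$ \cite{Denef}. With the
Davis--Putnam--Robinson--Matiyasevich theorem \cite{Davis}, this gives
the following statement.

\begin{theorem}[\cite{Davis,Denef}]\label{thm:denef}
Given an r.e.\ set $\Omega\subseteq\nat^2$, one can compute a finite set
$\mathcal D$ of polynomials in $\alpha_1,\ldots,\alpha_g$, of degree at
most two and with integer coefficients, whose common zeros in $\ring^g$
project exactly onto $\Omega$ in the first two coordinates.
\end{theorem}

Here the degree is lowered to two by naming subterms. A coefficient
$\sqrt2$ can be replaced by an unknown whose square is $2$, because
conjugation fixes $\Omega$.

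Any fixed solution of $\mathcal D$ becomes small when it is multiplied by
a small unit, so Lemma~\ref{lem:system} can be applied to it. One
difficulty remains: the input of $R_{\mathcal E}$ is an element of
$\pell$, and not an arbitrary number. We let this element carry
information, in a way that does not restrict its size.

Let $a\in\pell$, and let $v$ be the positive real fourth root of
$\rho(a)$. A power of two $P$ is a \emph{label} of $a$ if
\[
v+v^{-1}-2\in2P\,(1+2\ring).
\]
Put $\omega=3+2\sqrt2$ and $a_j=\rp(\omega^j)=(\omega^j+\omega^{-j})/2$.
For $j\geq1$, we have $a_j\in\pell$ and $\rho(a_j)=\omega^{-j}$. For
$i\geq1$, let $P_i$ be the largest power of two that divides
$a_{2^i}-1$.

\begin{lemma}\label{lem:label}
An element of $\pell$ has at most one label. The sequence $(P_i)$ is
strictly increasing, and $P_i$ is the largest power of two that divides
$a_j-1$ for every $j=2^i3^l$ with $l\geq0$.
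\end{lemma}

\begin{lemma}\label{lem:half}
For every r.e.\ set $T$ of pairs of positive integers, there is a program
$R_T$ such that the following hold.
\begin{enumerate}
\item If $(a,m)\in R_T$, then $a\in\pell$, and $a$ has label $P_i$ for
some $i$ with $(i,m)\in T$.
\item If $(i,m)\in T$, then $(a_{4j},m)\in R_T$ for $j=2^i3^l$ and all
sufficiently large $l$.
\end{enumerate}
\end{lemma}

%=====================================================================
\section{The Decision Problems in Dimensions One and Two}
%=====================================================================

\subsection{Two Counters Realize All R.E.\ Relations}

To compute a relation, we run one program of Lemma~\ref{lem:half}
backwards, from the input to an element of $\pell$, and then another one
forwards. The label of the intermediate element names a pair of the
relation.

\begin{theorem}\label{thm:main}
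A relation $R\subseteq\nat\times\nat$ is realized by a shear path if and
only if it is recursively enumerable. The shear path can be computed from
an index of $R$, and its number of cycles can be bounded by a constant
independent of $R$.
\end{theorem}

If the counters may also be swapped and negated, the result extends to
relations between arbitrary valuations. In particular, nested loops add
nothing to the input/output relations of affine systems with two
counters.

\begin{corollary}\label{cor:plane}
Every r.e.\ subset of $\zed^2\times\zed^2$ is the reachability relation
between two states of a flat system of dimension two with matrices in
$\mathrm{GL}_2(\zed)$.
\end{corollary}

\subsection{Reachability with Two Counters is Undecidable}

We apply Theorem~\ref{thm:main} to the identity relation of an
undecidable r.e.\ set.

\begin{corollary}\label{cor:undec}
Each of the following classes contains a fixed flat system of dimension
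two for which it is undecidable whether a fixed state is reachable from a
given configuration:
\begin{enumerate}
\item shear paths;
\item systems in which every update matrix satisfies $\mA^2=\mI$;
\item affine vector addition systems with states, i.e.\ systems over
$\nat^2$ in which a rule is enabled exactly when its result is in
$\nat^2$.
\end{enumerate}
\end{corollary}

By the first item, no computable function can replace the exponential
bound of \cite{IS} on the number of cycle iterations once the shear is
allowed. The second item shows that it is not enough for each update
matrix to have finitely many powers. The abstract of the arXiv version of
\cite{IS} is worded in that way, whereas its definitions correctly
require the whole monoid to be finite.

A power of the shear occurs, up to a change of basis, in every infinite
monoid of the kind considered in the next theorem.

\begin{theorem}\label{thm:frontier}
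Let $\mathcal M\subseteq\zed^{2\times2}$ be a finitely generated monoid,
with identity $\mI$, no element of which has an eigenvalue of modulus
greater than one. Reachability for flat systems with matrices in
$\mathcal M$ is decidable if and only if $\mathcal M$ is finite.
\end{theorem}

We do not classify the monoids that have eigenvalues of larger modulus.

\subsection{Reachability with One Counter is \textsc{NP}-complete}

With one counter, a loop such as $x:=2x$ may have to be iterated
exponentially often, so the counter values can be too long to write down.
However, above a threshold of polynomial length, only the sign and a
residue of the counter matter. We use this by computing predecessors
backwards along a path schema.

\begin{theorem}\label{thm:one}
Reachability for flat affine counter systems of dimension one is
\textsc{NP}-complete.
\end{theorem}

\appendix

%=====================================================================
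\section{Proofs}\label{app:proofs}
%=====================================================================

\subsection{Proof of Lemma \ref{lem:steps}}

It suffices to realize one step $[p,G,q]_{\bowtie}$, with
$G\subseteq K_C$, $p=\alpha t^2+\beta t+\gamma$ and
$q=\alpha't^2+\beta't+\gamma'$.

Suppose first that $\alpha\alpha'\leq0$, and choose $\sigma\in\{1,-1\}$
with $\sigma\alpha\leq0\leq\sigma\alpha'$. Consider the following
instructions, where each loop is iterated any number of times.
\begin{enumerate}
\item $y:=y-\gamma$.
\item Loop $(x,y):=(x+\sigma,\ y-2\sigma\alpha x-\alpha-\beta)$.
\item Test $(\sigma x,y)\in G$.
\item Loop $y:=y+1$ if $\bowtie$ is $\leq$, loop $y:=y-1$ if it is
$\geq$, and do nothing otherwise.
\item Test $(\sigma x,y)\in G$.
\item Loop $(x,y):=(x-\sigma,\ y+2\sigma\alpha'x-\alpha'+\beta')$.
\item Test $x=0$ and set $y:=y+\gamma'$.
\end{enumerate}
In lines 2 and 6, the multiple of $x$ added to $y$ has a nonnegative
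integer coefficient. Each of these loops is thus a cycle of rules
$y:=y+x$ followed by a translation, and we have a shear path.

From $(0,N)$, line 1 and $t$ iterations of line 2 lead to
$(\sigma t,N-p(t))$. Lines 3--5 replace $s=N-p(t)$ by any $s'$ with
$s\bowtie s'$, provided that $(t,s),(t,s')\in G$. Line 6 preserves
$y+q(\sigma x)$, so the final valuation is $(0,q(t)+s')$, as required.

If $\alpha\alpha'>0$, let $\kappa=\pm(C+1)$ have the sign opposite to
that of $\alpha$. By \eqref{eq:inj},
\[
[p,G,q]_{\bowtie}=[p,G,\kappa t^2]_{\bowtie}\,;[\kappa t^2,G,q],
\]
and the first case applies to both factors. \qed

\subsection{Proof of Lemma \ref{lem:norm}}

Let $G=\{(t,s)\mid1\leq s\leq t\}$, and let $D$ be the set of $M\geq1$
such that $M^2=2t^2+s$ for some $(t,s)\in G$. For such $M,t,s$, we have
\[
0<M-t\sqrt2=\frac{s}{M+t\sqrt2}<\frac1{2\sqrt2}<\frac12 .
\]
Hence $\rho(M)=M-t\sqrt2$ and $\nm(\rho(M))=s$. It follows that
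\[
\Pos=\Sq\,;[2t^2,G,2t^2]\,;\Sq^{-1},\qquad \Norm=\Sq\,;[2t^2,G,0].
\]
Conversely, let $M\geq1$ and $\rho(M)=M-t\sqrt2\in(0,\frac14]$. Then
$t\geq1$, and the integer $s=M^2-2t^2=\rho(M)\,(2t\sqrt2+\rho(M))$
satisfies $0<s\leq t/\sqrt2+1/16\leq t$. So $M\in D$. \qed

\subsection{Proof of Lemma \ref{lem:add}}

The claim about the range follows from the bounds on $[t]_e$ and
$z_e(t)$. Choose an integer $L$ such that $\tau L$ is an integer,
$\tau L\geq4C$ and $L-\lambda>C'$. Consider the program
\[
[Le\,t^2,\ K_C,\ Le\,t^2]\ ;\ [Lt^2,\ K_{\tau L},\ (L-\lambda)t^2+\mu t].
\]
Its first step checks that the input has the form $N=Let^2+s$ with
$(t,s)\in K_C$. This pair is unique, since $Le>C$. The second step
applies if and only if $N=Lb^2+r$ for some $(b,r)\in K_{\tau L}$. Let $D$
be the set of pairs $(t,s)\in K_C$ for which this happens.

For $(t,s)\in D$ and any such $(b,r)$, we have $r-s=L(et^2-b^2)$, so
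\[
|t\sqrt e-b|=\frac{|r-s|}{L(t\sqrt e+b)}\leq
\frac{\tau Lb+Ct}{L(t\sqrt e+b)}\leq\tau<\frac12 .
\]
Thus $b=[t]_e$ and $|\varepsilon_e(t)|\leq\tau$. The output is
\[
N-\lambda b^2+\mu b=(L-\lambda)e\,t^2+\bigl(s+\lambda z_e(t)+\mu[t]_e\bigr).
\]
This is the $(L-\lambda)e$-code of the required pair, and
$(L-\lambda)e>C'$.

Finally, let $(t,s)\in K_C$ satisfy $|\varepsilon_e(t)|\leq\tau/4$. Put
$b=[t]_e$ and $r=s+Lz_e(t)$, so that $N=Lb^2+r$. Since $t\leq b$ and
$t\sqrt e+b\leq3b$, we have
\[
|r|\leq Cb+L\cdot\frac{\tau}{4}\cdot3b\leq\tau Lb .
\]
Hence $(t,s)\in D$. \qed

\subsection{Proof of Lemma \ref{lem:test}}

Choose a rational $0<\tau\leq\frac1{10}$ such that
\begin{equation}\label{eq:small}
X_0^2+|F(X_0,\ldots,X_k)|\leq\tfrac18\quad\text{on }[-3\tau,3\tau]^{k+1},
\text{ for all }F\in\mathcal F.
\end{equation}
This is possible because diagonal polynomials vanish at the origin. Put
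$\eta=\tau/5$. Fix distinct odd primes $d_1,\ldots,d_k$, and let $d_0$ be
a larger prime, to be chosen below. Define $\theta_j(t)$ by
\eqref{eq:cell} with $d=d_j$, and put
\[
J=\{d_j,2d_j\mid0\leq j\leq k\},\qquad
\good=\{t\geq1\mid|\varepsilon_e(t)|\leq\tau/4\text{ for all }e\in J\}.
\]

The elements of $J$ are distinct squarefree integers greater than one, so
$1$ and their square roots are linearly independent over $\mathbb Q$
\cite{Besicovitch}. By Kronecker's approximation theorem \cite{HW}, for
every $t_0$, the vectors $(\varepsilon_e(t))_{e\in J}$ with $t\geq t_0$
are dense in $[-\frac12,\frac12]^J$. Given
$(\xi_0,\ldots,\xi_k)\in[-\eta,\eta]^{k+1}$, take a sequence
$t\to\infty$ along which $\varepsilon_{d_j}(t)\to0$ and
$\varepsilon_{2d_j}(t)\to-\xi_j$ for all $j$. It eventually lies in
$\good$, and $\theta_j(t)\to\xi_j$. This proves item 3.

We now construct the tests. Fix $F\in\mathcal F$, with quadratic
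coefficients $c_1,\ldots,c_k$, and a sign $\sigma\in\{1,-1\}$. For
$(t,s)\in K_1$, let
\[
\varphi_\sigma=\theta_0(t)^2+\sigma\bigl(F(\vec\theta(t))-\rho(s)\bigr)
\in\ring .
\]
Inequality \eqref{eq:test} says that $\varphi_1>0$ and $\varphi_{-1}>0$.
By \eqref{eq:rat}, we have $\rp(\varphi_\sigma)=\kappa t^2+\tilde s$,
where
\[
\kappa=4d_0+4\sigma\sum_{j=1}^kc_jd_j,\qquad
\tilde s=-\sigma s+\sum_{e\in J}\bigl(\lambda_ez_e(t)+\mu_e[t]_e\bigr),
\]
and the integers $\lambda_e,\mu_e$ are bounded in terms of $F$ alone.

Let $\Phi$ be the composition of the map $(t,s)\mapsto(t,-\sigma s)$ on
$K_1$ with one map of Lemma~\ref{lem:add} for each $e\in J$, with
parameters $\lambda_e,\mu_e,\tau$. We include this map even when
$\lambda_e=\mu_e=0$, and each time we take as input cone the output cone
of the preceding map. Then $\Phi$ is a programmable, injective, partial
map $(t,s)\mapsto(t,\tilde s)$, with three properties:
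\begin{itemize}
\item it is defined at every $(t,s)\in K_1$ with $t\in\good$;
\item where it is defined, $|\varepsilon_e(t)|\leq\tau$ for all $e\in J$,
so that $|\theta_j(t)|\leq3\tau$ for all $j$;
\item its range lies in a cone $K_C$ with $C=O(\sqrt{d_0})$, where the
implied constant depends only on $\mathcal F$ and $d_1,\ldots,d_k$.
\end{itemize}
Since $\kappa=4d_0+O(1)$, we can fix $d_0$ so large that $\kappa>C$ for
all $F$ and $\sigma$. The integer $M=\rp(\varphi_\sigma)$ is then the
$\kappa$-code of $\Phi(t,s)$, and $M\geq1$.

Let $\Psi$ be the identity on those pairs of $K_C$ whose $\kappa$-code is
in the domain of $\Pos$. It is programmable, by
$[\kappa t^2,K_C,\kappa t^2]\,;\Pos$. As $\Phi$ is injective,
$\Phi\,;\Psi\,;\Phi^{-1}$ is the identity on a subset of $K_1$. We define
$\Test(F)$ as the composition of these relations for $\sigma=1$ and
$\sigma=-1$.

For item 1, let $(t,s)$ be in the domain of $\Test(F)$. Then
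$|\theta_j(t)|\leq3\tau\leq1$ for all $j$. For each sign,
\eqref{eq:small} gives $|\varphi_\sigma|\leq\frac18+\frac1{\sqrt2}$, and
Lemma~\ref{lem:norm} gives $0<\rho(M)<\frac12$. The numbers
$\varphi_\sigma$ and $\rho(M)$ have the same rational part, so they
differ by an integer multiple of $\sqrt2$. Since
$\frac18+\frac1{\sqrt2}+\frac12<\sqrt2$, they are equal. Hence
$\varphi_\sigma>0$ for both signs.

For item 2, let $t\in\good$ and assume \eqref{eq:test}. For each sign,
$\Phi(t,s)$ is defined, and $0<\varphi_\sigma<2\theta_0(t)^2\leq\frac14$.
So $\rho(M)=\varphi_\sigma$, and $M$ is in the domain of $\Pos$ by
Lemma~\ref{lem:norm}. \qed

\subsection{Proof of Lemma \ref{lem:system}}

Let $n=2h+2$, and substitute in $\mathcal E$
\begin{equation}\label{eq:subst}
X=Y_1,\qquad Z_i=Y_{2i-1}-2Y_{2i}+Y_{2i+1}\quad(1\leq i\leq h),\qquad
Y=Y_n .
\end{equation}
This yields equations $Q(Y_1,\ldots,Y_n)=0$ of degree at most two,
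without constant terms. Introduce variables $X_0$, $X_i$ for
$1\leq i\leq n$, and $X_{ij}$ for $1\leq i<j\leq n$. Since
$2Y_iY_j=(Y_i+Y_j)^2-Y_i^2-Y_j^2$, there is for each $Q$ a diagonal
polynomial $F_Q$, not involving $X_0$, that becomes $2Q$ when $X_i=Y_i$
and $X_{ij}=Y_i+Y_j$.

Let $\Lambda\geq2$ be an integer, to be fixed below in terms of
$\mathcal E$ only. Apply Lemma~\ref{lem:test} to the polynomials tested
in the following program $R_{\mathcal E}$, and put $\eta'=\eta/2$.
\begin{enumerate}
\item Check that the input $a$ belongs to $\pell$.
\item Guess $t\geq a$, and form the pair $(t,s)$ with $s=a$.
\item Apply $\Test(\Lambda X_0)$ and $\Test(X_1)$.
\item For $i=2,\ldots,n$, replace $s$ by any integer in $[0,s]$, and apply
$\Test(X_i)$.
\item Apply $\Test(X_n+X_{ij}-X_i-X_j)$ for all $i<j$, and
$\Test(X_n+F_Q)$ for all $Q$.
\item Output $s$.
\end{enumerate}
This is a program in the sense of Section~\ref{sec:steps}. Line 1 is
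$\Sq\,;[2t^2+1,G_0,2t^2+1]\,;\Sq^{-1}$. Pairs are represented by their
$2$-codes. With $G=\{(t,s)\in K_1\mid s\geq0\}$, line 2 is $[0,G,2t^2]$,
each decrease in line 4 is $[2t^2,G,2t^2]_{\geq}$, and line 6 is
$[2t^2,G,0]$.

\paragraph{Item 1.}
Consider an execution, and let $a=s_1\geq\cdots\geq s_n\geq0$ be the
successive values of $s$. The value of $t$ is the same throughout. Put
$u=\rho(a)$, $\gamma_i=\rho(s_i)$ and $\delta=\theta_0^2$, where we omit
the argument $t$.

The first test gives $|\Lambda\theta_0-u|<\theta_0^2\leq|\theta_0|$, and
therefore
\[
\delta\leq u^2/(\Lambda-1)^2 .
\]
The other tests of lines 3 and 4 give $|\theta_i-\gamma_i|<\delta$. Using
this for $i=n$, those of line 5 give
$|\theta_{ij}-\theta_i-\theta_j|<2\delta$ and
$|F_Q(\vec\theta)|<2\delta$. So the points $((\theta_i),(\theta_{ij}))$
and $((\gamma_i),(\gamma_i+\gamma_j))$ differ by less than $4\delta$ in
each coordinate. All their coordinates lie in $[-2,2]$, and $F_Q$ is
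Lipschitz on this cube. Hence
\[
|Q(\gamma_1,\ldots,\gamma_n)|\leq c\,\delta,
\]
where $c$ depends only on $\mathcal E$.

On the other hand, $1/u=2a-u\geq a+\frac12$, so
$|\bar\gamma_i|=|2s_i-\gamma_i|\leq2a+1\leq2/u$. As $Q$ has degree at
most two, we get
\[
|Q(\bar\gamma_1,\ldots,\bar\gamma_n)|\leq c'/u^2,
\]
where $c'$ depends only on $\mathcal E$. The norm of
$Q(\gamma_1,\ldots,\gamma_n)\in\ring$ thus has absolute value at most
$cc'/(\Lambda-1)^2$. We fix $\Lambda$ so that this is less than one. The
norm is an integer, so it is zero, and $Q(\gamma_1,\ldots,\gamma_n)=0$
for every $Q$. Now \eqref{eq:subst}, with $Y_i=\gamma_i$, gives the
required solution.

\paragraph{Item 2.}
Take a solution as in the statement. Let $(Z_i^+,Z_i^-)$ be $(Z_i,0)$ if
$\rp(Z_i)\geq0$, and $(0,-Z_i)$ otherwise. Define
\[
\gamma_1=\rho(a),\quad\gamma_{2i}=\gamma_{2i-1}-Z_i^+,\quad
\gamma_{2i+1}=\gamma_{2i}-Z_i^-\quad(1\leq i\leq h),\quad
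\gamma_n=\rho(s).
\]
These values satisfy \eqref{eq:subst}, so every $Q$ vanishes at them. We
have $|\gamma_i|\leq\eta'$, hence $\gamma_i=\rho(s_i)$ for
$s_i=\rp(\gamma_i)$. Moreover,
\[
a=s_1\geq\cdots\geq s_{n-1}=a-\sum_i|\rp(Z_i)|\geq s=s_n\geq0 .
\]
Consider the point with coordinates $X_0=\rho(a)/\Lambda$, $X_i=\gamma_i$
and $X_{ij}=\gamma_i+\gamma_j$, all of which lie in $[-\eta,\eta]$. Let
the accumulator take the values $s_1,\ldots,s_n$. If this point is
substituted for $\vec\theta(t)$, then in every test of the program the
left side of \eqref{eq:test} is zero and the right side is positive.
These finitely many strict inequalities hold in a neighbourhood of the
point. By Lemma~\ref{lem:test}(3), they hold at $\vec\theta(t)$ for some
$t\in\good$ with $t\geq a$. By Lemma~\ref{lem:test}(2), all tests succeed
for this $t$. \qed

\subsection{Proof of Lemma \ref{lem:label}}

Two labels $P<P'$ would give $1+2\beta=(P'/P)(1+2\beta')$ for some
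$\beta,\beta'\in\ring$. This implies $1\in2\ring$, which is false.

From $a_j=(\omega^j+\omega^{-j})/2$, we get $a_{2j}=2a_j^2-1$ and
$a_{3j}=4a_j^3-3a_j$. Hence
\[
a_{2j}-1=2(a_j+1)(a_j-1),\qquad a_{3j}-1=(2a_j+1)^2(a_j-1).
\]
So the largest power of two that divides $a_j-1$ increases when $j$ is
doubled, and does not change when $j$ is tripled. \qed

\subsection{Proof of Lemma \ref{lem:half}}

Apply Theorem~\ref{thm:denef} to the r.e.\ set
$\Omega=\{(P_i,m^2)\mid(i,m)\in T\}$. Let $\mathcal E$ be the following
system, in which $V,W,B,A_1,\ldots,A_g$ play the role of the $Z_i$:
\begin{align}
&W=V^2,\qquad X=W^2,\label{eq:e1}\\
&V^2\,f(A_1/V,\ldots,A_g/V)=0\qquad\text{for all }f\in\mathcal D,
  \label{eq:e2}\\
&(W-V)^2=2A_1(2B+W),\label{eq:e3}\\
&Y^2=A_2.\label{eq:e4}
\end{align}
The left sides of \eqref{eq:e2} are quadratic forms in
$V,A_1,\ldots,A_g$, so Lemma~\ref{lem:system} applies. We put
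$R_T=R_{\mathcal E}\,;\Norm\,;\Sq^{-1}$.

\paragraph{Item 1.}
Let $(a,m)\in R_T$. Then $a\in\pell$, $m\geq1$, and $\mathcal E$ has a
solution in $\ring$ with $X=\rho(a)$ and $\nm(Y)=m^2$. By \eqref{eq:e1},
$V^4=\rho(a)$, so $V$ is a unit. The numbers $A_1/V,\ldots,A_g/V$ thus
belong to $\ring$, and by \eqref{eq:e2} they form a common zero of
$\mathcal D$. Therefore $A_1=P_iV$ and $A_2=m_0^2V$ for some
$(i,m_0)\in T$.

Equation \eqref{eq:e4} now reads $Y^2=m_0^2V$. Taking norms gives
$m^4=\pm m_0^4$, so $m=m_0$. The same equation shows that $V>0$, so $V$
is the positive fourth root of $\rho(a)$. Dividing \eqref{eq:e3} by
$V^3$, we obtain
\[
V+V^{-1}-2=2P_i\,(1+2BV^{-2}).
\]
Hence $a$ has label $P_i$.

\paragraph{Item 2.}
Let $(i,m)\in T$, and fix a common zero $(\alpha_1,\ldots,\alpha_g)$ of
$\mathcal D$ in $\ring^g$ with $\alpha_1=P_i$ and $\alpha_2=m^2$. Let
$j=2^i3^l$, which is even. By Lemma~\ref{lem:label}, we have
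$a_j-1=P_i(2\beta+1)$ for an integer $\beta$ with
$0\leq\beta\leq\omega^j$. Put
\[
V=\omega^{-j},\quad W=V^2,\quad X=V^4,\quad B=\beta V^2,\quad
A_r=\alpha_rV,\quad Y=m\,\omega^{-j/2}.
\]
Since $V+V^{-1}-2=2(a_j-1)$, this is a solution of $\mathcal E$, and
$X=\rho(a_{4j})$. Let $s=\rp(Y)=m\,a_{j/2}$.

As $l\to\infty$, all components of the solution tend to zero. The
conjugates of all components other than $X$ are $O(\omega^{3j})$, and
hence so are their rational parts. In contrast,
$a_{4j}\geq\omega^{4j}/2$. So, for all large $l$, we have
$Y=\rho(s)\in(0,\frac14]$, and both inequalities of
Lemma~\ref{lem:system}(2) hold. Then $(a_{4j},s)\in R_{\mathcal E}$, and
$(s,m^2)\in\Norm$ by Lemma~\ref{lem:norm}. Thus $(a_{4j},m)\in R_T$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

A realized relation is r.e., because executions can be enumerated.
Conversely, let $R\subseteq\nat^2$ be r.e., and fix a computable
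enumeration $(m_i,m'_i)_{i\geq1}$ of $\nat^2$. The sets
\[
T=\{(i,m_i+1)\mid(m_i,m'_i)\in R\},\qquad
T'=\{(i,m'_i+1)\mid(m_i,m'_i)\in R\}
\]
are r.e. We claim that
\[
R=\Succ\,;R_T^{-1}\,;R_{T'}\,;\Succ^{-1}.
\]
If $(m_i,m'_i)\in R$, then Lemma~\ref{lem:half}(2) gives
$(a_{4j},m_i+1)\in R_T$ and $(a_{4j},m'_i+1)\in R_{T'}$ for the same
$j=2^i3^l$, provided that $l$ is large. For the other inclusion, suppose
that $(a,m+1)\in R_T$ and $(a,m'+1)\in R_{T'}$. By
Lemma~\ref{lem:half}(1), $a$ has labels $P_i$ and $P_{i'}$ with
$(i,m+1)\in T$ and $(i',m'+1)\in T'$. Lemma~\ref{lem:label} gives $i=i'$,
so $(m,m')=(m_i,m'_i)\in R$.

Hence $R$ is a program, and Lemma~\ref{lem:steps} provides a shear path.
The construction is effective: Theorem~\ref{thm:denef} is, and the
constants $\Lambda$, $\tau$, $d_0$ and $L$ are chosen, in this order, to
satisfy computable bounds.

To bound the number of cycles, let $(R_e)_{e\in\nat}$ be a standard
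enumeration of the r.e.\ relations on $\nat$, and fix a shear path for
\[
\{(2^e(2N+1),N')\mid e\in\nat,\ (N,N')\in R_e\}.
\]
We realize $R_e$ by prefixing it with the step $[t-1,G_0,2^e(2t-1)]$,
which takes two cycles. \qed

\subsection{Proof of Corollary \ref{cor:plane}}

For each of the eight signed permutation matrices $\pi$, consider the
path that applies $\pi$, tests $0\leq y\leq x$, increments $x$, iterates
$(x,y):=(x-1,y+4x-2)$, and tests $x=0$. The loop starts in $K_1$ and
preserves $2x^2+y$. By \eqref{eq:inj}, the path maps $\vec v$ to
$(0,c_\pi(\vec v))$, where $c_\pi$ is a computable injective partial map
from $\zed^2$ to $\nat$. The domains of these eight maps cover $\zed^2$.
All updates are invertible over $\zed$, so reversing the rules gives a
flat system for the inverse map.

Let $R\subseteq\zed^2\times\zed^2$ be r.e. For each pair $(\pi,\pi')$, we
concatenate the path for $c_\pi$, a shear path for the r.e.\ relation
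$c_\pi^{-1}\,;R\,;c_{\pi'}$, and the reversed path for $c_{\pi'}$. We
join these 64 systems by a common first state and a common last state.
The result is flat, and its reachability relation between these two
states is $R$. \qed

\subsection{Proof of Corollary \ref{cor:undec}}

For item 1, apply Theorem~\ref{thm:main} to $\{(N,N)\mid N\in H\}$, where
$H\subseteq\nat$ is r.e.\ and undecidable.

For item 2, replace each use of $\mU$ by the involution
$(x,y)\mapsto(x,-x-y)$, followed by the involution
$(x,y)\mapsto(x,-y)$. Subdividing rules preserves flatness.

For item 3, start from the shear path of item 1, and contract each cycle
into a self-loop. This is possible because cycles have no guards. Each
nontrivial inequality of a guard can be written as $\ell(x,y)\geq c$,
where $c\in\zed$ and the linear form $\ell$ has coprime integer
coefficients. Replace it by three rules: an affine bijection of $\zed^2$
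that puts $\ell(x,y)-c$ in the first counter, the test $x\geq0$, and the
inverse bijection.

Now store a value $z\geq0$ as $z$, and a value $z<0$ as $-1-z$. The
control state records which case holds for each counter, and we call this
information the sign pattern. For each rule and each choice of an old and
a new pattern, the update is an affine map on the stored values. Its
result lies in $\nat^2$ exactly when the new pattern is the correct one.
The tests $x\geq0$ are decided by the control state.

It remains to keep the system flat. Along a self-loop, $x$ and $y$ are
polynomials of degree at most one and two, respectively, in the number of
iterations. So the pattern changes at most three times. We use four
copies of the state of the loop for each pattern. An iteration that keeps
the pattern is a self-loop, an iteration that changes it leads to the
next copy, and the loop can be left from every copy. The resulting system
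is flat and simulates the shear path exactly. \qed

\subsection{Proof of Theorem \ref{thm:frontier}}

If $\mathcal M$ is finite, reachability is decidable \cite{FL,IS}.
Suppose that $\mathcal M$ is infinite. A finitely generated semigroup of
matrices over a field is finite if each of its elements has finitely many
powers \cite{MZ}. So some $\mA\in\mathcal M$ has infinitely many powers.

The eigenvalues of $\mA$ are algebraic integers all of whose conjugates
have modulus at most one. Each of them is therefore zero or a root of
unity. It follows that $\mA$ is not diagonalizable, and it is not
nilpotent either. So $\mA$ has a double eigenvalue $\pm1$, and $\mA^2$ is
unipotent and different from $\mI$. Take a basis of $\zed^2$ whose second
vector is fixed by $\mA^2$. In this basis, $\mA^2$ is $\mU^k$ for some
$k\neq0$. After negating a basis vector if necessary, we have $k\geq1$.

In a shear path, storing $ky$ instead of $y$ turns $\mU$ into $\mU^k$.
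Translations remain integer translations, and guards remain guards after
clearing denominators. The above change of basis then gives a flat system
with matrices $\mI$ and $\mA^2$. We conclude by
Corollary~\ref{cor:undec}(1). \qed

\subsection{Proof of Theorem \ref{thm:one}}

The lower bound follows from Subset Sum: an acyclic system adds or skips
each given number, and then tests the total.

For the upper bound, note that by flatness an execution is a sequence of
polynomially many \emph{pieces}, each of which is a single rule or an
iterated simple cycle. Composing the rules of a cycle gives an interval
guard $G$ and an update $f(x)=ax+b$, both of polynomial size. By taking
iterations two at a time, with a possible last one as a separate rule, we
may assume $a\geq0$ in every loop. If $a=0$ or $f$ is the identity, at
most one iteration is needed. So we may assume that every loop is
iterated at least once, and has either $a=1$ and $b\neq0$, or $a\geq2$.
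The algorithm guesses such a sequence of pieces, without the numbers of
iterations.

Let $M$ be the product of the numbers $|b|$ over all loops with $a=1$,
and let $M=1$ if there is none. Let $K\geq M$ bound the absolute values
of all coefficients of the updates and of all finite endpoints of the
guards of the pieces. We can take $K$ of polynomial length. A
\emph{progression of height $H$} is a set $I\cap(r+M\zed)$, where
$0\leq r<M$ and $I$ is an interval of integers whose finite endpoints lie
in $[-H,H]$.

We give a nondeterministic polynomial-time procedure that receives a
piece and a progression $P=I\cap(r+M\zed)$ of height $H\geq K$. Its
possible outputs are progressions of height $3H$, and their union is the
set of values that the piece can lead into $P$. The procedure first
guesses a residue $r'$ modulo $M$, and then distinguishes three cases.

\paragraph{A single rule.}
Check that $f(r')\equiv r\pmod M$, and output
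$G\cap f^{-1}(I)\cap(r'+M\zed)$. This has height $H+K\leq2H$. If
$a\geq2$, it has height $H$.

\paragraph{A loop with $a=1$.}
By symmetry, let $b>0$. Put $P'=P\cap(G+b)$, and fail if $P'$ is empty.
Since $G$ is an interval and $b$ divides $M$, a value $x$ can be led into
$P$ by one or more iterations if and only if $x\in G$,
$x\equiv r\pmod b$ and $x<\sup P'$. Check that $r'\equiv r\pmod b$, and
output $G\cap(-\infty,\sup P')\cap(r'+M\zed)$. If $\sup P'$ is finite, it
is at distance less than $M$ from the upper endpoint of $I\cap(G+b)$. So
the output has height $2H+M\leq3H$.

\paragraph{A loop with $a\geq2$.}
Let $x^*=b/(1-a)$, so that $|x^*|\leq H$ and
$f^n(x)-x^*=a^n(x-x^*)$. An integer $x\neq x^*$ satisfies
$|x-x^*|\geq1/H$. Let $n_0$ be the least integer with $2^{n_0}>2H^2$. For
$n\geq n_0$, we have $f^n(x)>H$ if $x>x^*$, and $f^n(x)<-H$ if $x<x^*$.

Executions with $1\leq n\leq n_0$ iterations are handled by guessing $n$
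and applying the first case $n$ times, which does not increase the
height. This also covers $x=x^*$. For $n>n_0$, we may assume by symmetry
that $x>x^*$. The orbit of $x$ is increasing, and $f^{n-1}(x)>H$. Hence
$n$ iterations lead $x$ into $P$ if and only if $x\in G$, both $G$ and
$I$ are unbounded above, and $f^n(x)\equiv r\pmod M$. If this congruence
holds for some $n>n_0$, then it holds for some $n$ with
$n_0<n\leq n_0+M$, because there are only $M$ residues. So we guess such
an $n$ in binary, check that $G$ and $I$ are unbounded above, and check
$f^n(r')\equiv r\pmod M$ by repeated squaring. The output is
$G\cap(x^*,\infty)\cap(r'+M\zed)$, which has height $H+1$.

\medskip
The algorithm starts from a guessed residue class $r+M\zed$, and applies
the procedure to the pieces from last to first. It accepts if the final
progression contains the initial counter value. With $k$ pieces, all
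heights are at most $3^kK$, so the algorithm runs in nondeterministic
polynomial time. \qed

\end{document}
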